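# A Short Proof of the Lower Bound for Decoding Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hammer showed that a sigmoidal or piecewise polynomial network which recursively decodes all binary trees of height $T$ needs $2^{\Omega(T)}$ neurons. We prove this from elementary calculus and linear algebra, for arbitrary real weights and arbitrary codes. One lemma, which moves finitely many points along curves, and a dimension count replace the VC-dimension bounds and the real algebraic geometry behind the original proof.

## 1. Introduction

Architectures such as the RAAM [9] and the LRAAM [10] store a tree in a real vector and recover it by applying one feedforward network repeatedly. A real vector can hold arbitrarily many bits, so counting bits does not limit this mechanism. Nevertheless, Hammer [4, Theorem 5] proved that the size of the network must grow exponentially with the height of the trees.

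Her proof turns the decoder into a recurrent network and quotes bounds on its VC-dimension [3,7]. The difficulty lies in these bounds. For piecewise polynomial activations they rest on Goldberg and Jerrum [2], and hence on Warren's theorem [11]. For the sigmoidal function they rest on Karpinski and Macintyre [5], who reduce the problem to counting connected components of regular level sets. The components are in turn counted by means of Khovanskii's bound on nondegenerate solutions [6]. Recent work still takes this route [1]. Lotz and Natarajan [8] give a direct proof of its last link, using Sard's theorem, the classification of compact curves, a reduction to proper maps, and Bézout's theorem.

Here we replace the whole route by a direct argument. We keep one code per tree, let the biases vary as well, and move each point along a curve until one of a few prescribed functions first becomes small. Each move produces one polynomial equation in the outputs of the neurons. This single step does the work of both Warren's reduction and Khovanskii's induction. No components are counted, and none of the four tools just listed is needed. We use only the inverse function theorem, the fact that a nonzero analytic function on $\mathbb R$ has isolated zeros, and the fact that a bounded analytic vector field has unique analytic trajectories defined for all time.

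Several ideas are borrowed. Reading the leaves as functions of the code is from [4]. Trading an equation for a Jacobian determinant along a curve is Khovanskii's idea [6], and the vector field we follow also appears in [8]. Passing to a few functions at levels $\pm\varepsilon$ goes back to [11], an extra variable for each neuron to [5], and the treatment of polynomial pieces to [2]. Counting solutions by algebraic dependence is as in Wooley [12]. What we believe to be new is the stopping rule of Lemma 3 and its use for both halves of the argument.

After defining the dynamics we count the sign vectors of sigmoidal networks, and then apply this count to the leaves of a tree.

## 2. Definition of the decoding dynamics

We write $\perp$ for the empty tree and $a(t_1,t_2)$ for the tree with root label $a$ and subtrees $t_1,t_2$. A single node has height 1.

**Definition 1** *A map $\mathrm{dec}=(\mathrm{dec}_0,\mathrm{dec}_1,\mathrm{dec}_2):\mathbb R^m\to\mathbb R\times\mathbb R^m\times\mathbb R^m$ and a set $F\subset\mathbb R^m$ determine the **decoding***

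$$\mathcal D(z)=\begin{cases}\perp&\text{if } z\in F,\\ \mathrm{dec}_0(z)\big(\mathcal D(\mathrm{dec}_1(z)),\mathcal D(\mathrm{dec}_2(z))\big)&\text{otherwise.}\end{cases}$$

*A point $z$ is a **code** of a tree $t$ with labels in $\{0,1\}$ if $\mathcal D(z)$ has the shape of $t$, with labels above $1/2$ where $t$ has a 1 and below $1/2$ where $t$ has a 0.*

A feedforward network is a sequence of neurons, each of which applies its activation function to an affine function of the inputs and of the earlier neurons. We call the value of this affine function the neuron's *argument*. If dec has $N$ neurons, then $m\le N$, since each output coordinate is a neuron.

The standard sigmoidal function is $\sigma(u)=1/(1+e^{-u})$. It satisfies $\sigma'=\sigma(1-\sigma)$. A function is piecewise polynomial with $q$ pieces of degree at most $d$ if $\mathbb R$ splits into $q$ intervals, single points allowed, on each of which it is such a polynomial. Continuity is not required, and we take $d\ge1$.

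It is convenient to allow polynomial arguments.

**Definition 2** *Let $k\ge0$ and $D\ge1$ be integers. A function $f:\mathbb R^m\to\mathbb R$ has **format** $(k,D)$ if*

$$f(z)=p(z,u_1,\dots,u_k),\qquad u_l=\sigma\big(p_l(z,u_1,\dots,u_{l-1})\big),$$

*with polynomials $p,p_1,\dots,p_k$ of degree at most $D$. A **sign vector** of $f_1,\dots,f_n$ is the vector of their signs at a point where none of them vanishes.*

## 3. Sign vectors of sigmoidal networks

How many sign vectors can functions of a given format have? We give every sigmoidal unit a variable bias. That is, we consider a *chain* of functions of $x\in\mathbb R^K$,

$$y_l=\sigma\big(x_l+p_l(y_1,\dots,y_{l-1})\big),\qquad l=1,\dots,K,$$

with polynomials $p_l$ of degree at most $D$. Let $\mathcal R$ be the ring of polynomials in $y_1,\dots,y_K$. Its members are bounded analytic functions of $x$. With $\partial_i=\partial/\partial x_i$ we have

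$$\partial_i y_l=y_l(1-y_l)\Big(\delta_{il}+\sum_{s<l}\frac{\partial p_l}{\partial y_s}\,\partial_i y_s\Big).$$

By induction on $l$,

$$\partial_i y_l\ \text{ is a polynomial in } y_1,\dots,y_l \text{ of degree at most } 2lD. \tag{1}$$

Hence $\mathcal R$ is closed under differentiation. For $g_1,\dots,g_j\in\mathcal R$ let $J(g_1,\dots,g_j)\in\mathcal R$ be their Jacobian determinant with respect to $x_1,\dots,x_j$. The empty determinant is 1.

The following lemma moves points so that they satisfy one more independent equation.

**Lemma 3** *Let $1\le j\le K$ and $g_1,\dots,g_{j-1}\in\mathcal R$. Let $\Phi\subset\mathcal R$ be a finite set containing*

$$w=y_j(1-y_j)\,J(g_1,\dots,g_{j-1}),$$

*and let $P\subset\mathbb R^K$ be a finite set on which no member of $\Phi$ has a zero. Then there are $\varepsilon>0$ and a map $a\mapsto a'$ from $P$ to $\mathbb R^K$ such that:*

*(i) $a$ and $a'$ agree in the values of $g_1,\dots,g_{j-1}$, in the coordinates $x_l$ with $l>j$, and in the signs of all members of $\Phi$;*

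*(ii) for each $a$, some $g\in\Phi$ satisfies $g(a')=\pm\varepsilon$ and $J(g_1,\dots,g_{j-1},g)(a')\ne0$;*

*(iii) different points with the same $j$th coordinate have different images.*

**Proof:** Expansion along the last row gives

$$J(g_1,\dots,g_{j-1},g)=\sum_{i\le j}V_i\,\partial_i g,$$

where the $V_i\in\mathcal R$ do not depend on $g$, and $V_j=J(g_1,\dots,g_{j-1})$. The vector field $(V_1,\dots,V_j,0,\dots,0)$ is bounded and analytic. Let $\gamma_a:\mathbb R\to\mathbb R^K$ be its trajectory with $\gamma_a(0)=a$. The derivative of any $g\in\mathcal R$ along $\gamma_a$ is $J(g_1,\dots,g_{j-1},g)$. In particular $g_1,\dots,g_{j-1}$ stay constant, as do the $x_l$ with $l>j$.

Along $\gamma_a$, the function $|w|$ takes arbitrarily small values for $t\ge0$. Otherwise $|\dot x_j|=|V_j|\ge|w|$ would stay above a positive constant, so $|x_j|\to\infty$. As $p_j(y_1,\dots,y_{j-1})$ and $V_j$ are bounded, this would give $y_j(1-y_j)\to0$ and $w\to0$, a contradiction.

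Each of the finitely many analytic functions $g\circ\gamma_a$, with $g\in\Phi$ and $a\in P$, is constant or has isolated critical points. Together they thus have at most countably many critical values. Choose $\varepsilon>0$ below all the numbers $|g(a)|$ such that neither $\varepsilon$ nor $-\varepsilon$ is one of these values. Let $t_a>0$ be the first time at which some $g\in\Phi$ has $|g(\gamma_a(t_a))|=\varepsilon$, and put $a'=\gamma_a(t_a)$. No member of $\Phi$ vanishes up to this time, which gives (i). The choice of $\varepsilon$ gives (ii).

If $a'=b'$ and $t_a\ge t_b$, then $b=\gamma_a(t_a-t_b)$ by uniqueness of trajectories. On $[0,t_a]$ we have $w\ne0$, hence $\dot x_j\ne0$, so $x_j$ is strictly monotone. Thus $a_j=b_j$ forces $t_a=t_b$ and $a=b$. □

Once there are as many equations as variables, a crude form of Bézout's bound suffices.

**Lemma 4** *Let $G=(G_1,\dots,G_r):\mathbb R^r\to\mathbb R^r$ be a polynomial map of degree at most $\Delta$, where $\Delta$ is a positive integer. If $G$ is constant on a finite set $S$ and $\det G'$ has no zero on $S$, then $|S|\le B:=((r+1)\Delta)^r$.*

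**Proof:** Choose a linear form $\ell$ which is injective on $S$. The $(B+1)^{r+1}$ products $G_1^{e_1}\cdots G_r^{e_r}\ell^{e_0}$ with $0\le e_i\le B$ have degree less than $(r+1)\Delta(B+1)$. They therefore lie in a space of dimension at most $B(B+1)^r$ and are linearly dependent. So $Q(G,\ell)=0$ identically for some nonzero polynomial $Q$ of degree at most $B$ in each variable.

By the inverse function theorem, every $c$ near the value of $G$ on $S$ has $|S|$ preimages with different values of $\ell$. These values are roots of $Q(c,\cdot)$. Choosing $c$ such that this polynomial is nonzero gives $|S|\le B$. □

**Theorem 5** *Functions $f_1,\dots,f_n:\mathbb R^m\to\mathbb R$ of format $(k,D)$ have at most*

$$(n+1)^m\,D^r\,16^{r^2}$$

*sign vectors, where $r=m(k+1)$.*

**Proof:** We may assume $n\ge m$, since otherwise the bound exceeds $2^n$. Let $Z$ contain one point for each sign vector. An affine change of variables preserves the format, so we may assume $Z\subset(0,1)^m$.

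Form a chain of length $K=m+nk$. Its first $m$ units $y_l=\sigma(x_l)$ stand for the inputs. They are followed by $n$ blocks, the $i$th consisting of the $k$ units of $f_i$, each with its own variable added to its argument. Then $f_i$ becomes a member of $\mathcal R$ involving only the input units and the $i$th block. The set $Z$ becomes a set $P_0$ of points $(\sigma^{-1}(z_1),\dots,\sigma^{-1}(z_m),0,\dots,0)$ with the same sign vectors.

For $j=1,\dots,r$ we construct $g_j\in\mathcal R$ and a finite set $P_j$ on which

$$g_1,\dots,g_j\text{ are constant},\qquad J(g_1,\dots,g_j)\text{ has no zero},\qquad x_l=0\text{ for } l>\max(j,m). \tag{2}$$

In each step we apply Lemma 3 to $P_{j-1}$ and take an equation $g=\varepsilon$ or $g=-\varepsilon$ which occurs most often in (ii). We put $g_j=g$ and let $P_j$ consist of the corresponding images. Then (2) follows from (i) and (ii). It remains to specify $\Phi$.

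- For $j\le m$ take $\Phi=\{w,f_1,\dots,f_n\}$. The points keep their sign vectors by (i), so they remain distinct. Hence $|P_{j-1}|\le2(n+1)|P_j|$.
- After step $m$, at most $m$ of the $f_i$ have been chosen. Reorder the blocks so that theirs come first, and thus lie among $y_1,\dots,y_r$. We still have a chain, since no block refers to another. Also (2) still holds, since $x_1,\dots,x_m$ keep their places.
- For $m<j\le r$ take $\Phi=\{w\}$. Since $x_j=0$ on $P_{j-1}$, the points remain distinct by (iii). Hence $|P_{j-1}|\le2|P_j|$.

Altogether $|Z|\le2^r(n+1)^m|P_r|$.

Put $E=2rD$. By induction, $g_j=G_j(y_1,\dots,y_r)$ for a polynomial $G_j$ of degree at most $(2^j-1)E$. This is clear if $g_j$ is a chosen $f_i$. Otherwise $g_j=y_j(1-y_j)J(g_1,\dots,g_{j-1})$. By (1), the entries in row $i$ of this determinant are polynomials in $y_1,\dots,y_r$ of degree at most $2^iE$. So the degree of $g_j$ is at most $2+(2^j-2)E\le(2^j-1)E$.

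The map $x\mapsto(y_1,\dots,y_r)$ is injective on $P_r$, because $x_l=\sigma^{-1}(y_l)-p_l(y_1,\dots,y_{l-1})$ for $l\le r$ and the other coordinates vanish. On the image of $P_r$ the map $G=(G_1,\dots,G_r)$ is constant. Moreover $\det G'$ has no zero there, by (2) and the chain rule $J(g_1,\dots,g_r)=\det G'\cdot J(y_1,\dots,y_r)$. Lemma 4 with $\Delta=2^rE$ yields

$$|Z|\le(n+1)^m\big(2\cdot(r+1)\cdot2^r\cdot2r\cdot D\big)^r.$$

Each of $2$, $r+1$ and $2r$ is at most $2^r$, and the bound follows. □

Note that the number of functions enters only through the factor $(n+1)^m$. Hence we can afford exponentially many of them.

## 4. Decoding of binary trees

We now obtain Theorem 5 of [4]. The two kinds of activation function may be mixed in one network.

**Theorem 6** *Let* dec *be a feedforward network with $N$ neurons, each of whose activation functions is $\sigma$ or piecewise polynomial with at most $q$ pieces of degree at most $d$. If every binary tree of height at most $T$ with labels in $\{0,1\}$ has a code, then*

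$$2^T=O\big(N^4T^2\log(2qd)\big).$$

*If no neuron is sigmoidal, then $2^T=O(N^2T\log(2qd))$. The implied constants are absolute. In particular, $N=2^{\Omega(T)}$ for fixed $q$ and $d$.*

**Proof:** The complete tree of height $T$ has $L=2^{T-1}$ leaves, with addresses $v\in\{1,2\}^{T-1}$. At a code of such a tree, the label of leaf $v$ is given by the sign of

$$h_v=\mathrm{dec}_0\circ\mathrm{dec}_{v_{T-1}}\circ\dots\circ\mathrm{dec}_{v_1}-\tfrac12 .$$

So there is a set $Z$ of $2^L$ codes at which the $h_v$ take all $2^L$ sign vectors. Each $h_v$ is computed by $T$ copies of dec, that is, by a network with $NT$ neurons.

If all neurons are sigmoidal, $h_v$ has format $(NT,1)$. Taking logarithms in Theorem 5 gives the claim:

$$2^{T-1}\le mT+4m^2(NT+1)^2=O(N^4T^2).$$

In general, fix $v$ and select one piece for each piecewise polynomial neuron in the network for $h_v$. There are at most $q^{NT}$ selections. Modify the network by using the selected polynomials on all of $\mathbb R$. For the modified network, list its version of $h_v$ and all differences between a neuron's argument and a breakpoint of that neuron's original activation function. These are at most $NTq$ functions. They have format $(k,d^{NT})$, where $k=NT$, or $k=0$ if no neuron is sigmoidal. Join the lists for all $v$ and all selections.

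Suppose that $z,z'\in Z$ give every listed function the same sign in $\{-,0,+\}$. Given $v$, take the selection which the original network uses at $z$. In the modified network, all arguments lie in the selected intervals at $z$, and hence also at $z'$. By induction along the neurons, the modified and the original network agree at both points. So $h_v(z)$ and $h_v(z')$ have the same sign. As $v$ was arbitrary, $z=z'$.

To remove the zero signs, choose $\eta>0$ below all nonzero absolute values of the listed functions on $Z$, and replace each listed $f$ by $f+\eta$ and $f-\eta$. These two functions have no zero on $Z$, and their signs there determine that of $f$. We obtain $n\le2^TNTq^{NT+1}$ functions with at least $2^L$ sign vectors. Theorem 5 gives

$$2^{T-1}\le m\log_2(n+1)+rNT\log_2d+4r^2 .$$

Here $m\log_2(n+1)=O(N^2T\log(2q))$. Moreover $r\le N(NT+1)$ in general, and $r=m\le N$ if no neuron is sigmoidal. Both bounds follow. □

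Note that nothing is assumed about the encoding, the set $F$, the depth, the size of the weights, or the distance of the decoded labels from $1/2$. For sigmoidal networks we get $N=\Omega(2^{T/4}/\sqrt T)$, the same rate as the proof in [4]. For piecewise polynomial networks we get $N=\Omega((2^T/T)^{1/2})$, where that proof gives $\Omega((2^T/T)^{1/3})$. This gain comes from counting over the codes only, with the weights fixed, and could also be obtained from Warren's theorem.

## 5. Conclusion

The exponential lower bound for recursive decoding has been proved without results from learning theory or real algebraic geometry. Moving the codes $m$ times singles out at most $m$ of the functions which describe the leaves. Moving them once more for each sigmoidal unit of these functions leaves a polynomial system, whose nondegenerate solutions are counted by linear algebra. The exponents obtained for sigmoidal and for piecewise polynomial decoders differ, and the argument does not decide whether this difference is necessary.
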